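\documentclass[a4paper,10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\kk}{\Bbbk}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\wrap}{\rightsquigarrow}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[Total rotation of singular subspaces]{The total rotation of singular subspaces\\ along polynomial curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The condition number of a singular subspace limits how fast it moves. I determine how far it can move. Along a polynomial curve of degree $d$ in the $m\times n$ matrices with $m\le n$, a left singular subspace travels a Grassmann distance of at most $\frac{\pi}{2}dm(m-1)$, however small the singular value gaps become. For complex matrices, and for real matrices with $m<n$, this number is the exact supremum for \emph{every} nonempty proper selection of singular values, including the largest one alone. Along real symmetric or Hermitian $N\times N$ pencils $A+tB$, the exact supremum is $\frac{\pi}{4}N(N-1)$ for the dominant eigenvector and for every other nontrivial dominant eigenspace.
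\end{abstract}

\maketitle

\section{Introduction}

Let $A\in\kk^{m\times n}$, where $\kk=\RR$ or $\CC$, have singular values $\sigma_1\ge\cdots\ge\sigma_m$, padded with zeros if $m>n$, and left singular vectors $\vect{u}_1,\ldots,\vect{u}_m$. A \emph{selection} is a nonempty proper subset $S$ of $\{1,\ldots,m\}$. On the set $\mathcal{U}_S$ of matrices with $\sigma_i\ne\sigma_j$ for all $i\in S$ and $j\notin S$, it determines a \emph{left singular subspace}, represented by its projector
\[
 \mathcal{L}_S(A)=\sum_{i\in S}\vect{u}_i\vect{u}_i^H .
\]
The subspace is \emph{dominant} if $S=\{1,\ldots,p\}$.

Building on Sun \cite{Sun1996}, Vannieuwenhoven \cite{V2022} showed that Rice's condition number \cite{Rice1966} of $\mathcal{L}_S$, for the Frobenius norm and the Grassmann distance, is
\begin{equation}\label{eq_kappa}
 \kappa_S(A)=\max_{i\in S,\;j\notin S}\;\frac{1}{|\sigma_i-\sigma_j|}\cdot\frac{\sqrt{\sigma_i^2+\sigma_j^2}}{\sigma_i+\sigma_j}.
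\end{equation}
This settles the sensitivity at a single matrix. Often, however, the matrix depends on a parameter and the subspace is followed along a curve $A(t)$ \cite{BBMN1991,DE1999}. The sensitivity accumulated along the way is the \emph{total rotation}
\begin{equation}\label{eq_length}
 \ell_S(A)=\int\frac{1}{\sqrt2}\Bigl\|\frac{\mathrm{d}}{\mathrm{d}t}\mathcal{L}_S(A(t))\Bigr\|_F\,\mathrm{d}t
 \;\le\;\int\kappa_S(A(t))\,\|A'(t)\|_F\,\mathrm{d}t .
\end{equation}
The right-hand side is unbounded over line segments of matrices of a fixed size. The left-hand side turns out to be bounded. This raises two questions. What is its largest value? And does it depend on the selection? One expects the dominant singular vector to travel much less than a subspace whose singular values are interlaced with the unselected ones, since \eqref{eq_kappa} involves one gap in the former case and $m-1$ gaps in the latter.

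The theorems of Davis and Kahan \cite{DK1970} and Wedin \cite{Wedin1972} do not answer these questions, as they deteriorate with the gap. The analogue of \eqref{eq_length} for the ground state of a Hermitian family governs the cost of eigenpath traversal in quantum computation \cite{BKS2009}. Chiang, Xu, and Somma \cite{CXS2014} bounded it on a line segment by a multiple of the inverse square root of the gap. A gap-free answer is classical for \emph{diagonal} $N\times N$ pencils in general position. There the dominant $p$-dimensional eigenspace jumps by $\pi/2$ whenever the $p$th and $(p+1)$st of $N$ lines cross. This happens at most $N-1$ times if $p=1$, and $O(Np^{1/3})$ times in general by Dey's theorem on $k$-sets \cite{Dey1998}. The model for a sharp bound on length by degree is Spijker's lemma \cite{Spijker1991}, in the form on the Riemann sphere due to Wegert and Trefethen \cite{WT1994}.

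This paper shows that the expectation above is wrong. For $m\le n$, excluding real square matrices, the supremum of $\ell_S$ over polynomial curves of degree $d$ is $\frac{\pi}{2}dm(m-1)$ for every selection $S$ (Theorem \ref{thm_main}). The supremum is also found for every selection of eigenvalues along Hermitian curves of even degree, and for every dominant eigenspace along Hermitian pencils (Theorem \ref{thm_herm}). For instance, the dominant eigenvector of a symmetric pencil can make $\binom N2$ quarter turns, up to an arbitrarily small loss, against $N-1$ for a diagonal pencil.

The upper bounds are the easier half. They adapt the Green's function argument for Bernstein inequalities of rational functions; see \cite{BE1996} for such inequalities. Each complex parameter value in the upper half-plane where two eigenvalues collide accounts for at most one quarter turn. The main contribution is the converse: \emph{all} of these collisions can be made to act on one prescribed subspace. The construction repeatedly inserts a smaller curve of matrices at a degenerate point of a larger one, an idea akin to Viro's patchworking \cite{Viro2006}.

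\subsection*{Notation}
Vectors are bold, and $\vect{e}_j$ is the $j$th standard basis vector. The spectral, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. Eigenvalues of Hermitian matrices are ordered decreasingly. The zero matrix of order $a$ is $0_a$, and $Q\oplus0$ means $Q\oplus 0_1$. The compression of $Q$ to the orthogonal complement of $\vect{z}$, written in some orthonormal basis, is $Q|\vect{z}^\perp$. Matrices of order $0$ are allowed and count as positive definite. Finally, $p\wedge r=\min\{p,r\}$.

\section{Statement of the results}\label{sec_results}

The \emph{Grassmann distance} $\dist(P,P')$ between orthogonal projectors of equal rank is the Euclidean norm of the vector of principal angles between their ranges. It is convenient to extend \eqref{eq_length} to curves that meet ill-posed inputs. For a Hermitian matrix $M$ of order $N$ and $S\subset\{1,\ldots,N\}$, let $\mathcal{P}_S(M)$ be the compact set of all projectors $\sum_{i\in S}\vect{u}_i\vect{u}_i^H$, where $\vect{u}_1,\ldots,\vect{u}_N\in\CC^N$ is an ordered orthonormal eigenbasis of $M$. Put
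\[
 \delta_S(M,M')=\min\{\dist(P,P')\mid P\in\mathcal{P}_S(M),\;P'\in\mathcal{P}_S(M')\}.
\]
For a curve $H$ of Hermitian matrices on an interval $J$, and a curve $A:\RR\to\kk^{m\times n}$, define
\begin{equation}\label{eq_var}
 \Var_S(H;J)=\sup_{t_0<\cdots<t_L\text{ in }J}\;\sum_{l=1}^L\delta_S\bigl(H(t_{l-1}),H(t_l)\bigr),\qquad
 \ell_S(A)=\Var_S(AA^H;\RR).
\end{equation}
I omit $J$ when $J=\RR$. If $A$ is smooth and stays in $\mathcal{U}_S$, then $\ell_S(A)$ is the arc length in \eqref{eq_length}, which is the same in the chordal, Grassmann, and Procrustes distances of \cite{V2022}. If $A$ leaves $\mathcal{U}_S$ at isolated points, then \eqref{eq_var} also counts the jumps there.

The first main result is the following.

\begin{theorem}[Total rotation of singular subspaces]\label{thm_main}
Let $2\le m\le n$ and $d\ge1$, and let $S\subset\{1,\ldots,m\}$ be any selection. Every polynomial curve $A:\RR\to\kk^{m\times n}$ of degree at most $d$ satisfies
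\[
 \ell_S(A)\le\frac{\pi}{2}\,d\,m(m-1).
\]
If $\kk=\CC$, or if $\kk=\RR$ and $m<n$, then the right-hand side is the supremum of $\ell_S$. This remains true if only curves with distinct singular values at every real $t$ are admitted.
\end{theorem}

The second main result concerns eigenspaces.

\begin{theorem}[Total rotation of eigenspaces]\label{thm_herm}
Let $N\ge2$ and $D\ge1$, and let $S\subset\{1,\ldots,N\}$ be a selection. Every polynomial curve $H$ of Hermitian $N\times N$ matrices of degree at most $D$ satisfies
\[
 \Var_S(H)\le\frac{\pi}{4}\,D\,N(N-1).
\]
The right-hand side is the supremum, already over real symmetric curves with simple eigenvalues at every real $t$, in each of the following cases:
\begin{enumerate}
 \item[(a)] $D$ is even and $S$ is arbitrary;
 \item[(b)] $D=1$ and $S=\{1,\ldots,p\}$, for any $1\le p<N$.
\end{enumerate}
\end{theorem}

Both upper bounds follow by integrating a bound on the speed. It replaces the gap in \eqref{eq_kappa} by the position of the complex ill-posed parameter values.

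\begin{proposition}[Speed along a curve]\label{prop_speed}
Let $H$ be a Hermitian polynomial curve with simple eigenvalues at every real $t$, and let $P_S(t)$ be the selected spectral projector. Let $\Delta(z)$ be the discriminant of the characteristic polynomial of $H(z)$. Then,
\[
 \frac{1}{\sqrt2}\|P_S'(t)\|_F\le\frac12\|P_S'(t)\|_*\le\frac12\sum_{\zeta}\frac{\im\zeta}{|t-\zeta|^2},\qquad t\in\RR,
\]
where $\zeta$ runs over the zeros of $\Delta$ in the upper half-plane, with multiplicity.
\end{proposition}

I record three consequences. First, the right singular subspaces of a matrix with $m>n$ are covered by applying Theorem \ref{thm_main} to $A^H$. Its left singular subspaces can also turn into the cokernel, but this affects only the lower-order term.

\begin{corollary}[Matrices with a cokernel]\label{cor_tall}
Let $m>n\ge2$, and let $S$ be a nonempty proper subset of $\{1,\ldots,n\}$. Over polynomial curves of degree at most $d$ in $\kk^{m\times n}$,
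\[
 \frac{\pi}{2}\,d\,n(n-1)\le\sup_A\ell_S(A)\le\frac{\pi}{2}\,d\,n(n+1).
\]
The same holds for the complementary selection, which contains the cokernel.
\end{corollary}

Second, randomness in the single direction of the perturbation removes the gap from the perturbation bound.

\begin{corollary}[Gap-free error bound in the mean]\label{cor_mean}
Let $m\le n$, and suppose that $A+tB\in\mathcal{U}_S$ for almost all $t\in\RR$. If the real random variable $\xi$ has a density bounded by $c$, then for every $h>0$,
\[
 \mathbb{E}\;\dist\bigl(\mathcal{L}_S(A+\xi B),\,\mathcal{L}_S(A+(\xi+h)B)\bigr)\le\frac{\pi}{2}\,m(m-1)\,c\,h .
\]
If $\kk=\CC$ or $m<n$, then the constant is optimal for every selection.
\end{corollary}

Third, along analytic curves the condition number enters only logarithmically, rather than linearly as in \eqref{eq_length}.

\begin{corollary}[Analytic curves]\label{cor_analytic}
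Let $m\le n$ and $\rho>1$. Suppose that $A:[-1,1]\to\mathcal{U}_S$ extends holomorphically, with $\|A(z)\|_F\le1$, to the interior of the ellipse with foci $\pm1$ and sum of semiaxes $\rho$. Put $\kappa=\max_t\kappa_S(A(t))$. Then the length of $\mathcal{L}_S\circ A$ is at most $C_\rho\,m^2\log(2m\kappa)$, where $C_\rho$ depends only on $\rho$.
\end{corollary}

\begin{remark}
I do not determine the exact supremum for real square matrices, in Corollary \ref{cor_tall}, or for Hermitian curves of odd degree outside case (b). The upper bounds hold in all of these cases.
\end{remark}

\section{Illustration in an example}

Take $N=3$ and $S=\{1\}$. Along a diagonal pencil the dominant eigenvector travels at most $\pi$, whereas Theorem \ref{thm_herm} gives the supremum $3\pi/2$. Consider
\[
 H(t)=\begin{bmatrix}t&1&0\\1&-t&0\\0&0&c\end{bmatrix},\qquad c>1,\quad t_0=\sqrt{c^2-1}.
\]
The largest eigenvalue is $\max\{\sqrt{1+t^2},c\}$. For $|t|>t_0$, its eigenvector turns with speed $\frac12(1+t^2)^{-1}$ in the span of $\vect{e}_1$ and $\vect{e}_2$. It jumps to $\vect{e}_3$ at $-t_0$ and leaves $\vect{e}_3$ at $t_0$. Hence,
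\[
 \Var_{\{1\}}(H)=\frac{3\pi}{2}-\arctan t_0\;\longrightarrow\;\frac{3\pi}{2}\qquad\text{as }c\downarrow1.
\]
The gain comes from the curvature of one eigenvalue, which lets another cross it twice.

A second mechanism is needed for larger $N$: an eigenvector can trade places with one that is not its neighbor in the spectrum. Let $Q=\diag(0,-\epsilon^2,-1)$ and $\vect{z}=(\epsilon^2,\epsilon,1)$, with $\epsilon$ small. As $\alpha$ runs through $(0,\infty)$, so does the largest eigenvalue $\lambda$ of $Q+\alpha\vect{z}\vect{z}^T$, with eigenvector
\[
 \Bigl(\frac{\epsilon^2}{\lambda},\;\frac{\epsilon}{\lambda+\epsilon^2},\;\frac{1}{\lambda+1}\Bigr).
\]
Its direction starts at $\vect{e}_1$, is close to $\vect{e}_2$ at $\lambda=\epsilon^2$, and ends close to $\vect{e}_3$. The second turn takes place around $\alpha=1$, where the ordered eigenvectors are close to the directions $\vect{e}_2+\vect{e}_3$, $\vect{e}_1$, and $\vect{e}_2-\vect{e}_3$. Thus the first eigenvector is exchanged with the third.

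\section{Total rotation under limits}\label{sec_limits}

I identify $S\subset\{1,\ldots,N\}$ with its indicator \emph{word} $w\in\{0,1\}^N$. The word $1^p0^{N-p}$ is said to have \emph{level} $p$, and is abbreviated to $p$ in subscripts. Constant words are allowed and give $\delta_w=0$.

The number $\delta_w(M,M')$ is unchanged by a simultaneous unitary similarity, by complementing $w$, and by replacing $M$ with $cM+c'I$, where $c>0$. Negating both matrices reverses the word. Moreover, $\Var_w$ is invariant under monotone changes of parameter, is superadditive over intervals with disjoint interiors, and is the supremum of its values on compact subintervals.

Say that a sequence of Hermitian matrices $M_\nu$ \emph{deflates} to $X$, with $a$ eigenvalues escaping upward and $b$ downward, if in a fixed orthonormal basis
\[
 M_\nu=\begin{bmatrix}X_\nu&Y_\nu\\Y_\nu^H&Z_\nu\end{bmatrix},\qquad
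 Z_\nu^{-1}\to0,\quad Y_\nu Z_\nu^{-1}\to0,\quad X_\nu-Y_\nu Z_\nu^{-1}Y_\nu^H\to X,
\]
and $Z_\nu$ eventually has $a$ positive and $b$ negative eigenvalues. Ordinary convergence is the case $a=b=0$.

\begin{lemma}[Deflation]\label{lem_deflate}
In this situation, the first $a$ eigenvalues of $M_\nu$ tend to $+\infty$, the last $b$ tend to $-\infty$, and the others tend to those of $X$. Every limit point of ordered eigenbases of $M_\nu$ has an ordered eigenbasis of $X$, padded with zeros, in positions $a+1,\ldots,N-b$. Its remaining vectors span the second block.
\end{lemma}
\begin{proof}
We have $(Z-\ii I)^{-1}=Z^{-1}+\ii Z^{-1}\cdot Z(Z-\ii I)^{-1}\cdot Z^{-1}$ and $\|Z(Z-\ii I)^{-1}\|\le1$ for invertible Hermitian $Z$. Hence the Schur complement of $Z_\nu-\ii I$ in $M_\nu-\ii I$ tends to $X-\ii I$, and the block inversion formula gives
\[
 (M_\nu-\ii I)^{-1}\to(X-\ii I)^{-1}\oplus0_{a+b}.
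\]
So $N-a-b$ eigenvalues of $M_\nu$ converge to those of $X$. By Cauchy interlacing with $Z_\nu$, the others escape as claimed. The statement on eigenbases follows by taking limits in the eigenvalue equations of the resolvents.
\end{proof}

\begin{lemma}[Zooming]\label{lem_zoom}
Let $H_\nu$ and $X$ be curves of Hermitian matrices, and let $t_\nu$ be continuous, strictly monotone functions on a compact interval $J$. Suppose that for each $\alpha\in J$ the matrices $H_\nu(t_\nu(\alpha))$, after positive scalings and shifts by multiples of $I$, deflate to $X(\alpha)$, where the basis and $(a,b)$ do not depend on $\alpha$. Let $w'$ be $w$ without its first $a$ and last $b$ letters. Then,
\[
 \liminf_{\nu\to\infty}\Var_w\bigl(H_\nu;t_\nu(J)\bigr)\ge\Var_{w'}(X;J).
\]
In particular, $\Var_w$ is lower semicontinuous under pointwise convergence of curves.
\end{lemma}
\begin{proof}
By Lemma \ref{lem_deflate}, every limit point of projectors in $\mathcal{P}_w(H_\nu(t_\nu(\alpha)))$ has the form $P\oplus P_0$ with $P\in\mathcal{P}_{w'}(X(\alpha))$. The ranks of $P$ and $P_0$ do not depend on $\alpha$. The principal angles between two such direct sums are those of the two summands together. Therefore,
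\[
 \liminf_{\nu\to\infty}\delta_w\bigl(H_\nu(t_\nu(\alpha)),H_\nu(t_\nu(\alpha'))\bigr)\ge\delta_{w'}\bigl(X(\alpha),X(\alpha')\bigr).
\]
Sum this over a partition of $J$ and take the supremum.
\end{proof}

I will often zoom in on one sequence of curves in several ways. By superadditivity, the contributions add up when the images of compact intervals under the different zooms are eventually disjoint.

One more kind of contribution will occur. Suppose that the first eigenvector at one parameter value and the last eigenvector at another tend to the same line. For a level $1\le p<N$, that line lies in one limiting subspace and is orthogonal to the other. The interval between the two parameter values then contributes at least $\pi/2$ in the limit. I call this a \emph{flip}.

Finally, call a Hermitian curve \emph{regular} if its eigenvalues are simple for all real $t$. Call a curve in $\kk^{m\times n}$ regular if, for all real $t$, its $\min\{m,n\}$ largest singular values are distinct and, in case $m>n$, nonzero. Over either field, the excluded matrices form a semialgebraic set of real codimension at least two; see, e.g., \cite{DE1999}. The constant matrices $C$ for which a given polynomial curve plus $C$ meets this set thus form a set of positive codimension. So regular curves are dense among polynomial curves of degree at most a given number. By lower semicontinuity, \emph{the suprema in Section \ref{sec_results} are the same over regular curves as over all curves}.

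\section{Proof of Proposition \ref{prop_speed} and of the upper bounds}\label{sec_upper}

For a square matrix $T$, put
\[
 \psi(T)=\sum_j\max\{0,\log\sigma_j(T)\}=\max_{k\ge0}\;\log\|\wedge^kT\|.
\]
This function is continuous, and the second expression shows that $\psi(T(z))$ is subharmonic if $T(z)$ is holomorphic.

Where $\Delta(z)\ne0$, the eigenvalues $\lambda_i(z)$ of $H(z)$ and the rank-one projectors
\[
 P_i(z)=\prod_{j\ne i}\frac{H(z)-\lambda_j(z)I}{\lambda_i(z)-\lambda_j(z)}
\]
are locally holomorphic. Let $T_i=2P_i-I$. The function $u(z)=\sum_i\psi(T_i(z))$ does not depend on the labeling. It is continuous and subharmonic away from the zeros of $\Delta$. It vanishes on $\RR$, where each $T_i$ is unitary.

As $T_i+I$ has rank one, at most one singular value of $T_i$ exceeds $1$. Thus,
\begin{equation}\label{eq_growth}
 e^{\psi(T_i)}\le1+2\|P_i\|\le\frac{3\,(2\|H(z)\|)^{N-1}}{\prod_{j\ne i}|\lambda_i-\lambda_j|}.
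\end{equation}
Multiplying over $i$ gives $u+\log|\Delta|\le C\log(2+|z|)$ for a constant $C$. Let
\[
 g(z)=\sum_\zeta\log\Bigl|\frac{z-\bar\zeta}{z-\zeta}\Bigr|.
\]
The polynomial $\Delta$ is real and has no real zeros, so its zeros are the $\zeta$ and their conjugates. Hence $u-g\le C'\log(2+|z|)$ on the upper half-plane. In particular, $u-g$ extends subharmonically across the points $\zeta$. Its boundary values on $\RR$ are zero, so the Phragm\'en--Lindel\"of principle yields $u\le g$; see \cite{Ransford1995} for both facts.

Next, compare the two sides at $z=t+\ii y$ as $y\downarrow0$. We have
\[
 T_i(t)\,T_i(t+\ii y)=I+y\cdot\ii T_i(t)T_i'(t)+O(y^2).
\]
Differentiating $T_i^2=I$ shows that $\ii T_iT_i'$ is Hermitian and has trace zero at $t$. Its nuclear norm is $2\|P_i'(t)\|_*$, so its positive eigenvalues sum to $\|P_i'(t)\|_*$. It follows that $\psi(T_i(t+\ii y))=y\|P_i'(t)\|_*+O(y^2)$. Expanding $g$ as well, we find
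\begin{equation}\label{eq_sum}
 \sum_i\|P_i'(t)\|_*\le2\sum_\zeta\frac{\im\zeta}{|t-\zeta|^2}.
\end{equation}
Since $P_S'=\sum_{i\in S}P_i'=-\sum_{i\notin S}P_i'$, the norm $\|P_S'\|_*$ is at most half of the left-hand side. The nonzero eigenvalues of $P_S'$ come in opposite pairs, so $\frac{1}{\sqrt2}\|P_S'\|_F\le\frac12\|P_S'\|_*$. This proves Proposition \ref{prop_speed}.

Each term $\im\zeta/|t-\zeta|^2$ has integral $\pi$ over $\RR$. Since $\deg\Delta\le DN(N-1)$, there are at most $\frac12DN(N-1)$ terms. This gives the upper bound in Theorem \ref{thm_herm} for regular curves, and hence for all curves. The upper bound in Theorem \ref{thm_main} is the case $H=AA^H$, $N=m$, and $D=2d$.

For the upper bound in Corollary \ref{cor_tall}, let $A$ be regular. Put $A^\sharp(z)=A(\bar z)^H$, $H=AA^\sharp$, and $G=A^\sharp A$. Now let $\Delta$ be the discriminant of $\lambda\det(\lambda I-G(z))$, whose roots are $\lambda_0=0,\lambda_1,\ldots,\lambda_n$. It has degree at most $2dn(n+1)$ and no real zeros. Where $\Delta\ne0$, the matrix $H$ is diagonalizable with these distinct eigenvalues. The projectors $P_1,\ldots,P_n$ have rank one and satisfy \eqref{eq_growth} with $N=n+1$. For the remaining one, $T_0=I-2AG^{-1}A^\sharp$ is the Schur complement of $G$ in a polynomial matrix. So each minor of $T_0$ is a polynomial divided by $\det G$, and $|\det G|=\prod_{j\ne0}|\lambda_0-\lambda_j|$. Thus $u+\log|\Delta|\le C\log(2+|z|)$ again. The rest of the argument is unchanged, with at most $dn(n+1)$ terms on the right of \eqref{eq_sum}.

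\section{Proof of Theorem \ref{thm_herm}: Even degree}\label{sec_even}

In this section, $D$ is even and all matrices are real. For a symmetric matrix $Q$, let
\[
 \Lambda_w(Q)=\sup\bigl\{\Var_w\bigl(t^DQ+L(t)\bigr)\mid L\text{ a symmetric polynomial of degree}<D\bigr\}.
\]
This depends only on the eigenvalues of $Q$. The proof has four steps:
\begin{enumerate}
 \item a curve of order $N-1$ is inserted at a degenerate point of a curve of order $N$, so that their rotations add;
 \item this reduces the problem to a nested family of rank-one updates, called a ladder;
 \item nearly optimal ladders are built for dominant subspaces; and
 \item these are joined into ladders for arbitrary selections.
\end{enumerate}

\subsection{Inserting a smaller curve}

\begin{lemma}[Insertion]\label{lem_insert}
Let $\phi$ be a real polynomial of degree $D$ with leading coefficient $c$, let $C$ be symmetric, and let
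\[
 F(s)=\begin{bmatrix}C&\vect{g}+s^{D/2}\vect{y}\\(\vect{g}+s^{D/2}\vect{y})^T&\phi(s)\end{bmatrix}.
\]
Let $w'$ be $w$ without its first letter if $c>0$, and without its last letter if $c<0$. Then,
\[
 \Lambda_w(F(0))\ge\Var_w\bigl(F;(-\infty,0)\bigr)+\Var_w\bigl(F;(0,\infty)\bigr)+\Lambda_{w'}\bigl(C-c^{-1}\vect{y}\vect{y}^T\bigr).
\]
\end{lemma}
\begin{proof}
Take any curve $X(\tau)=\tau^D(C-c^{-1}\vect{y}\vect{y}^T)+L(\tau)$ with $\deg L<D$. For $\eta>0$, set
\[
 H_\eta(t)=t^DF(1/t)+\bigl(\eta^DL(t/\eta)\oplus0\bigr).
\]
This is a polynomial of degree at most $D$ in which $t^D$ has coefficient $F(0)$. For fixed $t\ne0$, it tends to $t^DF(1/t)$ as $\eta\to0$. Since $t^D>0$, this limit contributes the first two terms. On the other hand,
\[
 \eta^{-D}H_\eta(\eta\tau)=\begin{bmatrix}\tau^DC+L(\tau)&\tau^D\vect{g}+(\tau/\eta)^{D/2}\vect{y}\\ \bigl(\tau^D\vect{g}+(\tau/\eta)^{D/2}\vect{y}\bigr)^T&\eta^{-D}(c+O(\eta))\end{bmatrix}
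\]
deflates to $X(\tau)$ for each $\tau$. One eigenvalue escapes, in the direction of the sign of $c$. Compact ranges of $\tau$ shrink to $t=0$, so this zoom is disjoint from the previous ones. Apply Lemma \ref{lem_zoom} and take the supremum over $L$.
\end{proof}

\subsection{From curves to ladders}

For a symmetric $Q$ and a vector $\vect{z}\ne0$, write $v_w^-(Q,\vect{z})$ and $v_w^+(Q,\vect{z})$ for $\Var_w$ of the curve $\alpha\mapsto Q+\alpha\vect{z}\vect{z}^T$ on $(-\infty,0)$ and on $(0,\infty)$, respectively. Put $v_w=v_w^-+v_w^+$. These numbers do not depend on the length of $\vect{z}$.

An \emph{$\epsilon$-ladder} for a matrix $Q$ of order $N$ and a word $w$ consists of matrices $Q_j$, nonzero vectors $\vect{z}_j$, and words $w_j$, all of size $j$, for $j=1,\ldots,N$, such that:
\begin{itemize}
 \item $Q_N=Q$ and $Q_{j-1}=Q_j|\vect{z}_j^\perp$;
 \item $w_N=w$, and $w_{j-1}$ is $w_j$ without its first letter or without its last letter;
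 \item $v_{w_j}(Q_j,\vect{z}_j)>\frac{\pi}{2}(j-1)-\epsilon$ for all $j$.
\end{itemize}
The last condition is vacuous for $j=1$. After an orthogonal change of basis, the ladder is in \emph{standard form}: $Q_j$ is the leading $j\times j$ submatrix of $Q$, and $\vect{z}_j=\vect{e}_j$. Having an $\epsilon$-ladder with given words depends only on the eigenvalues of $Q$ and is invariant under shifts. By lower semicontinuity, it is an open condition.

\begin{lemma}\label{lem_ladder}
If $Q$ and $w$ have an $\epsilon$-ladder, then $\Lambda_w(Q)\ge D\bigl(\frac{\pi}{2}\binom N2-N\epsilon\bigr)$.
\end{lemma}
\begin{proof}
Take the ladder in standard form, and let $j\ge2$. Let $f$ be a translate of the Chebyshev polynomial of degree $D$ with $f(0)=0$. Apply Lemma \ref{lem_insert}, with $\vect{y}=0$, to
\[
 F(s)=Q_j\pm Kf(s)\,\vect{e}_j\vect{e}_j^T,\qquad K>0,
\]
choosing the sign so that $w_j$ is shortened to $w_{j-1}$. The function $\pm Kf$ traverses each of $(-K,0)$ and $(0,K)$ monotonically $D$ times, on disjoint intervals that avoid $s=0$. Letting $K\to\infty$ gives
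\[
 \Lambda_{w_j}(Q_j)\ge D\,v_{w_j}(Q_j,\vect{e}_j)+\Lambda_{w_{j-1}}(Q_{j-1}).
\]
Iterating this proves the lemma.
\end{proof}

\subsection{Ladders for dominant subspaces}\label{sec_dominant}

Let $Q$ have order $N$ and let the $M_\nu$ have order $N+1$. Write $M_\nu\wrap Q$ if the largest eigenvalue of $M_\nu$ tends to $+\infty$ and the others tend to those of $Q$. The next lemma shows that such a remote eigenvalue adds a quarter turn to any rank-one update, and stays remote after compression.

\begin{lemma}[Adding a remote eigenvalue]\label{lem_wrap}
Let $M_\nu\wrap Q$, and let $\vect{z}\in\RR^N$ be nonzero. There are nonzero vectors $\vect{z}_\nu$ such that:
\begin{enumerate}
 \item[(i)] $M_\nu+\alpha\vect{z}_\nu\vect{z}_\nu^T\wrap Q+\alpha\vect{z}\vect{z}^T$ for every $\alpha\in\RR$;
 \item[(ii)] $M_\nu|\vect{z}_\nu^\perp\wrap Q|\vect{z}^\perp$;
 \item[(iii)] $\liminf v_{p+1}^+(M_\nu,\vect{z}_\nu)\ge v_p^+(Q,\vect{z})$ for $0\le p\le N$;
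 \item[(iv)] $\liminf v_{p+1}^-(M_\nu,\vect{z}_\nu)\ge v_p^-(Q,\vect{z})+\frac{\pi}{2}$ for $0\le p<N$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $\|\vect{z}\|=1$. After orthogonal similarities, $M_\nu=[R]\oplus Q_\nu$ with $R=R_\nu\to\infty$ and $Q_\nu\to Q$. Take $\vect{z}_\nu=(R^{1/4},\vect{z})$. Then,
\[
 M_\nu+\alpha\vect{z}_\nu\vect{z}_\nu^T=\begin{bmatrix}R+\alpha R^{1/2}&\alpha R^{1/4}\vect{z}^T\\ \alpha R^{1/4}\vect{z}&Q_\nu+\alpha\vect{z}\vect{z}^T\end{bmatrix}
\]
deflates to $Q+\alpha\vect{z}\vect{z}^T$ for fixed $\alpha$. One eigenvalue escapes upward, and its eigenvector tends to the line of $\vect{e}_1$. This gives (i), (iii), and the first term in (iv).

For fixed $\nu$ and $\alpha\to-\infty$, the \emph{last} eigenvector tends to the line of $\vect{z}_\nu$. That line also tends to the line of $\vect{e}_1$ as $\nu\to\infty$. So there is a flip to the left of any given compact range of $\alpha$. As $1\le p+1<N+1$, it supplies the term $\frac{\pi}{2}$ in (iv).

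For (ii), the space $\vect{z}_\nu^\perp$ is the orthogonal sum of $\{0\}\times\vect{z}^\perp$ and the line of the unit vector $\vect{f}=(-1,R^{1/4}\vect{z})/(1+R^{1/2})^{1/2}$. In this splitting, the compression of $M_\nu$ has the diagonal blocks $Q_\nu|\vect{z}^\perp$ and
\[
 \vect{f}^TM_\nu\vect{f}=\frac{R+R^{1/2}\,\vect{z}^TQ_\nu\vect{z}}{1+R^{1/2}}\to\infty,
\]
and a bounded off-diagonal block. Lemma \ref{lem_deflate} gives (ii).
\end{proof}

Call a ladder \emph{dominant of level $p$} if its words have levels $p_j$ with $0\le p_j<j$ and $p_N=p$. Applying (ii)--(iv) at $j=N,N-1,\ldots,1$ in turn, we obtain the following statement.
\begin{equation}\label{eq_wrapladder}
\parbox{0.85\textwidth}{If $Q$ has a dominant $\epsilon$-ladder of level $p$ and $M_\nu\wrap Q$, then $M_\nu$ has a dominant $\epsilon$-ladder of level $p+1$ for all large $\nu$.}
\end{equation}
The new levels are $0,p_1+1,\ldots,p_N+1$.

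A matrix of order $1$ has a dominant $\epsilon$-ladder of level $0$. Repeating \eqref{eq_wrapladder} with $M_\nu=[\nu]\oplus Q$ gives $\epsilon$-ladders of every order with $w_j=1^{j-1}0$. Negate the matrices, which reverses the words, and then complement the words. This shows the following.
\begin{equation}\label{eq_levelone}
\parbox{0.85\textwidth}{For every $N\ge2$ and $\epsilon>0$, some matrix of order $N$ has an $\epsilon$-ladder with $w_j=10^{j-1}$ for all $j\ge2$.}
\end{equation}
Here $w_1$ may be either letter; with $w_1=0$, the ladder is dominant of level $1$. A further $p-1$ applications of \eqref{eq_wrapladder} give $\epsilon$-ladders for all words $1^p0^q$ with $p,q\ge1$, and thus also for their complements.

\subsection{Ladders for all selections}

\begin{lemma}\label{lem_all}
For every nonconstant word $w$ and every $\epsilon>0$, some matrix has an $\epsilon$-ladder for $w$.
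\end{lemma}
\begin{proof}
Use induction on the number of maximal runs of equal letters. Two runs were treated above. Otherwise, complementing if necessary, $w=w'0^q$ with $q\ge1$, where $w'$ is nonconstant, ends in $1$, and has one run fewer. Let $k$ be the length of $w'$.

Take $\frac{\epsilon}{2}$-ladders in standard form: one for a matrix $Q'$ and the word $w'$, and one as in \eqref{eq_levelone} for a matrix $Q''$ of order $q+1$. Let $\vect{b}$ be the last column of $Q'$ without its last entry, and let $\vect{1}$ be the vector of $q+1$ ones. Define
\[
 Q=\begin{bmatrix}Q'_{k-1}+RI&\vect{b}\vect{1}^T\\ \vect{1}\vect{b}^T&Q''\end{bmatrix},\qquad R\to\infty.
\]
For $j<k$, we have $Q_j=Q'_j+RI$, and we keep the words of the first ladder. For $j=k-1+i$ with $1\le i\le q+1$, take $w_j=w'0^{i-1}$ and zoom in on $Q_j+\alpha\vect{e}_j\vect{e}_j^T$ in two ways.

For fixed $\alpha$, it deflates to $Q''_i+\alpha\vect{e}_i\vect{e}_i^T$, with $k-1$ eigenvalues escaping upward. The remaining word is $10^{i-1}$.

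For $\alpha=R+\alpha'$ with $\alpha'$ fixed, and after subtracting $RI$, it deflates to
\[
 \begin{bmatrix}Q'_{k-1}&\vect{b}\\ \vect{b}^T&\vect{e}_i^TQ''\vect{e}_i+\alpha'\end{bmatrix},
\]
with $i-1$ eigenvalues escaping downward. The remaining word is $w'$. Up to a translation of the parameter, this curve is $Q'+\alpha'\vect{e}_k\vect{e}_k^T$.

The two zooms are disjoint, and the second lies in $\alpha>0$. For large $R$, Lemma \ref{lem_zoom} therefore gives
\[
 v_{w_j}(Q_j,\vect{e}_j)>\frac{\pi}{2}(i-1)+\frac{\pi}{2}(k-1)-\epsilon=\frac{\pi}{2}(j-1)-\epsilon.\qedhere
\]
\end{proof}

Lemmas \ref{lem_ladder} and \ref{lem_all}, with $\epsilon\to0$, prove case (a) of Theorem \ref{thm_herm}.

\section{Proof of Theorem \ref{thm_main}}\label{sec_svd}

It remains to realize the curves of Section \ref{sec_even} as Gram matrices, up to scaling, shifting, and a small error. Let $E=[\,I_m\;\;0\,]\in\kk^{m\times n}$, and consider the real vector space
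\[
 \mathrm{K}=\{K\in\kk^{m\times n}\mid EK^H+KE^H=0\}.
\]
Let $\Psi(K)=KK^H$, viewed as a map from $\mathrm{K}$ to the Hermitian matrices over $\kk$.

I claim that every positive definite $Q$ lies in the image of $\Psi$. If $\kk=\CC$, take $K=\ii Q^{1/2}E$. If $\kk=\RR$ and $m<n$, let $q_1\ge\cdots\ge q_m$ be the eigenvalues of $Q$. The $m$ numbers $q_2,q_2,q_4,q_4,\ldots$, ending with $0$ if $m$ is odd, interlace them from below. By the converse of the interlacing theorem \cite[Section 4.3]{HJ2013}, they are the eigenvalues of $Q-\vect{b}\vect{b}^T$ for some real $\vect{b}$. A positive semidefinite matrix whose nonzero eigenvalues come in equal pairs equals $WW^T$ for a skew-symmetric $W$, as one sees with $2\times2$ blocks in an eigenbasis. Then $K=[\,W\;\;\vect{b}\;\;0\,]$ satisfies $\Psi(K)=Q$.

Fix $\epsilon>0$. By case (a) of Theorem \ref{thm_herm}, there is a Hermitian curve $G$ over $\kk$, of order $m$ and degree at most $2d$, with $\Var_S(G)>\frac{\pi}{2}dm(m-1)-\epsilon$. Adding a multiple of $t^{2d}I$ makes its coefficient $Q$ of $t^{2d}$ positive definite. By Sard's theorem and lower semicontinuity, we may also assume that $Q$ is a regular value of $\Psi$. Choose $K_d\in\mathrm{K}$ with $\Psi(K_d)=Q$. Then $K\mapsto K_dK^H+KK_d^H$ maps $\mathrm{K}$ onto the Hermitian matrices over $\kk$.

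Put $K(t)=\sum_{j=0}^dt^jK_j$. For $j<d$, the coefficient of $t^{d+j}$ in $K(t)K(t)^H$ is $K_dK_j^H+K_jK_d^H$ plus a Hermitian matrix that depends only on $K_{j+1},\ldots,K_{d-1}$. So $K_{d-1},\ldots,K_0\in\mathrm{K}$ can be chosen in turn to make $L(t)=G(t)-K(t)K(t)^H$ of degree less than $d$. The curve
\begin{equation}\label{eq_Aeta}
 A_\eta(t)=E+\eta K(t)+\tfrac12\eta^2L(t)E
\end{equation}
has degree at most $d$, and for each fixed $t$,
\[
 A_\eta(t)A_\eta(t)^H=I+\eta^2G(t)+O(\eta^3).
\]
Lemma \ref{lem_zoom} gives $\liminf_{\eta\to0}\ell_S(A_\eta)\ge\Var_S(G)$. Theorem \ref{thm_main} follows.

\section{Proof of Theorem \ref{thm_herm}: Pencils}

Take $D=2$ in the definition of $\Lambda$. The supremum in case (b) is then $\Lambda_p(0_N)$. By negating the pencil and complementing the selection, we may assume that $1\le p\le N/2$. The idea is to create curvature. Each insertion will lower the order of the leading coefficient by one and raise its rank by one, until a ladder can take over.

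\subsection{Creating curvature}

A \emph{stage} $Q\to Q'$ starts from a positive definite $Q$ of order $r\ge0$. It consists of nonzero $\vect{x},\vect{y}\in\RR^{r+1}$ and $\beta\ne0$ such that
\[
 C:=(Q\oplus0)|\vect{x}^\perp\quad\text{and}\quad(C\oplus0)|\vect{y}^\perp
\]
are positive definite and $Q':=(C\oplus0)+\beta\vect{y}\vect{y}^T$ has simple eigenvalues. The definiteness conditions say that the last entries of $\vect{x}$ and $\vect{y}$ are nonzero. Hence $(Q\oplus0)+\alpha\vect{x}\vect{x}^T$ is congruent to $Q\oplus[\alpha]$, and $(C\oplus0)+\alpha\vect{y}\vect{y}^T$ is congruent to $C\oplus[\alpha]$. In particular, $Q'$ is positive definite if $\beta>0$. The \emph{yield} of the stage at level $p\ge1$ is
\begin{align*}
 Y_p=\frac{\pi}{2}&+v^-_{p\wedge r}(Q\oplus0,\vect{x})+v^+_{p\wedge(r+1)}(Q\oplus0,\vect{x})\\
 &+v^-_{(p-1)\wedge r}(C\oplus0,\vect{y})+v^+_{p\wedge(r+1)}(C\oplus0,\vect{y}).
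\end{align*}

\begin{lemma}\label{lem_stage}
Let $a\ge2$ and $1\le p<r+a$. Put $p'=p$ if $\beta>0$, and $p'=p-1$ if $\beta<0$. Then,
\[
 \Lambda_p(Q\oplus0_a)\ge Y_p+\Lambda_{p'}(Q'\oplus0_{a-2}).
\]
\end{lemma}
\begin{proof}
Normalize $\vect{x}$, and pad $\vect{x}$ and $\vect{y}$ with zeros to lengths $r+a$ and $r+a-1$. In a suitable orthonormal basis with last vector $\vect{x}$, the matrix $Q\oplus0_a$ equals $F_K(0)$, where
\[
 F_K(s)=\begin{bmatrix}C\oplus0_{a-1}&\vect{g}+s\sqrt{K\beta}\,\vect{y}\\ \bigl(\vect{g}+s\sqrt{K\beta}\,\vect{y}\bigr)^T&h+Ks(1-s)\end{bmatrix}
\]
and $K$ has the sign of $\beta$. Lemma \ref{lem_insert} applies with $c=-K$, and its last term is $\Lambda_{p'}(Q'\oplus0_{a-2})$. It suffices to show that its other two terms sum to at least $Y_p$ in the limit $|K|\to\infty$.

First, let $s=\alpha/K$ with $\alpha\ne0$ fixed. Then $F_K(s)$ tends to $(Q\oplus0_a)+\alpha\vect{x}\vect{x}^T$. This is the direct sum of $0_{a-1}$ and a block congruent to $Q\oplus[\alpha]$. Since $p<r+a$, level $p$ selects the top $p\wedge r$ eigenvalues of that block if $\alpha<0$, and the top $p\wedge(r+1)$ if $\alpha>0$. As in the proof of Lemma \ref{lem_zoom}, discarding the zero summand does not increase distances. This gives the two terms of $Y_p$ with $\vect{x}$.

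Second, fix $s\notin\{0,1\}$. Then $F_K(s)$ deflates to
\[
 (C\oplus0_{a-1})+\alpha\vect{y}\vect{y}^T,\qquad\alpha=\frac{\beta s}{s-1}.
\]
The escaping eigenvalue has the sign of $Ks(1-s)$, which is that of $-\alpha$. So the remaining level is $p-1$ if $\alpha<0$, and $p$ if $\alpha>0$. In the block congruent to $C\oplus[\alpha]$, it selects the top $(p-1)\wedge r$ and the top $p\wedge(r+1)$ eigenvalues, respectively. The three components of $\RR\setminus\{0,1\}$ are mapped monotonically onto those of $\RR\setminus\{0,\beta\}$. Nothing is lost by cutting at $\alpha=\beta$, because $Q'$ has simple eigenvalues and so the selected projector of the block is unique and continuous near $\beta$. This gives the two terms with $\vect{y}$.

Third, the eigenvector of the escaping eigenvalue tends to the line of $\vect{x}$. It is the first eigenvector on one side of $s=1$ and the last on the other. This flip gives the term $\frac{\pi}{2}$.

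All of these contributions come from eventually disjoint intervals that avoid $s=0$, so they add up.
\end{proof}

\subsection{Counting the quarter turns}

Let $k=\lfloor N/2\rfloor$. An \emph{$\epsilon$-scheme} for $(N,p)$ is a sequence of stages
\[
 Q^{(0)}\to Q^{(1)}\to\cdots\to Q^{(k)},
\]
where $Q^{(r)}$ has order $r$, with the following properties:
\begin{itemize}
 \item the stage starting from $Q^{(r)}$ has yield $Y_p>\frac{\pi}{2}(2r+1)-2\epsilon$;
 \item every stage has $\beta>0$, except that the last one has $\beta<0$ if $N=2p$;
 \item $Q^{(k)}\oplus0_{N-2k}$ has a dominant $\epsilon$-ladder, of level $p$ if $N>2p$ and of level $p-1$ if $N=2p$.
\end{itemize}
Given a scheme, apply Lemma \ref{lem_stage} with $a=N-2r$ for $r=0,\ldots,k-1$. This is allowed because $a\ge2$ and $r+a>N/2\ge p$. Then apply Lemma \ref{lem_ladder} in order $N-k$. For either parity of $N$, the result is
\[
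 \Lambda_p(0_N)\ge\frac{\pi}{2}\bigl(k^2+(N-k)(N-k-1)\bigr)-2N\epsilon=\frac{\pi}{2}\binom N2-2N\epsilon.
\]
So it suffices to construct $\epsilon$-schemes. I do this for $p=1$ and then pass from $(N,p)$ to $(N+2,p+1)$, which reaches all pairs with $1\le p\le N/2$.

\subsection{The dominant eigenvector}

For $(N,p)=(2,1)$, take the single stage with $\vect{x}=\vect{y}=1$ and $\beta=-1$.

Let $N\ge3$ and $p=1$. By \eqref{eq_levelone}, there is a matrix $T$ of order $N-k$ with a dominant $\epsilon$-ladder in standard form whose levels are $0,1,\ldots,1$. After a small perturbation, all of its leading submatrices $T_j$ have simple eigenvalues. Let $R\to\infty$. Call a matrix $Q$ that depends on $R$ \emph{of type $r$} if it has order $r$ and the eigenvalues of $Q-RI$ tend to those of $T_r$. Such a matrix is eventually positive definite with simple eigenvalues.

Let $Q$ be of type $r<N-k$. In a suitable basis, $Q-RI\to T_r$. Let $\vect{b}$ be the last column of $T_{r+1}$ without its last entry $\theta$, and put $\vect{z}=(\vect{b}/R,1)$. For every fixed $\alpha$,
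\begin{equation}\label{eq_type}
 (Q\oplus0)+(R+\theta+\alpha)\,\vect{z}\vect{z}^T-RI\;\longrightarrow\;T_{r+1}+\alpha\,\vect{e}_{r+1}\vect{e}_{r+1}^T.
\end{equation}
This choice of $\vect{z}$ has three properties.
\begin{enumerate}
 \item For large $R$, we have $v_1^+(Q\oplus0,\vect{z})>\frac{\pi}{2}r-\epsilon$, by \eqref{eq_type} and Lemma \ref{lem_zoom}.
 \item The matrix $(Q\oplus0)+(R+\theta)\vect{z}\vect{z}^T$ is of type $r+1$, by \eqref{eq_type} with $\alpha=0$.
 \item The matrix $(Q\oplus0)|\vect{z}^\perp$ is of type $r$. Indeed, $\vect{z}^\perp$ consists of the vectors $(\vect{u},-\vect{b}^T\vect{u}/R)$. Their norms tend to $\|\vect{u}\|$, and the quadratic form of $(Q\oplus0)-RI$ on them is $\vect{u}^T(Q-RI)\vect{u}-(\vect{b}^T\vect{u})^2/R\to\vect{u}^TT_r\vect{u}$.
\end{enumerate}

Given $Q^{(r)}$ of type $r<k$, choose $\vect{x}$ in this way. Then $C$ is of type $r$ by (3). Choose $\vect{y}$ in the same way for $C$, and take $\beta=R+\theta$. For large $R$, this is a stage with $Y_1>\frac{\pi}{2}(2r+1)-2\epsilon$, and $Q^{(r+1)}$ is of type $r+1$.

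By openness, every matrix of type $k$ eventually has an $\epsilon$-ladder with the same words as that of $T_k$. If $N=2k$, this completes the scheme. If $N=2k+1$, choose $\vect{z}$ once more, now for $Q^{(k)}$. By (1) and (3), it is the top vector of a dominant $\epsilon$-ladder of level $1$ for $Q^{(k)}\oplus0$.

\subsection{Raising the level}

Take an $\epsilon$-scheme for $(N,p)$. Start the new scheme with the stage $\vect{x}=\vect{y}=1$, $\beta=\nu$. It has yield $\frac{\pi}{2}$ and leads to $\widetilde Q^{(1)}=[\nu]$, so $\widetilde Q^{(1)}\wrap Q^{(0)}$ as $\nu\to\infty$.

Suppose that $\widetilde Q^{(r+1)}\wrap Q^{(r)}$ with $r<k$, and let $\vect{x},\vect{y},\beta,C$ belong to the old stage starting from $Q^{(r)}$. The relation $\wrap$ is preserved by appending zero blocks to both sides. Lemma \ref{lem_wrap}, applied to $Q^{(r)}\oplus0$ and $\vect{x}$, gives a vector $\widetilde{\vect{x}}$ whose compression satisfies $\widetilde C\wrap C$. Applied to $C\oplus0$ and $\vect{y}$, it gives a vector $\widetilde{\vect{y}}$ with
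\[
 (\widetilde C\oplus0)|\widetilde{\vect{y}}^\perp\wrap(C\oplus0)|\vect{y}^\perp,\qquad
 \widetilde Q^{(r+2)}:=(\widetilde C\oplus0)+\beta\,\widetilde{\vect{y}}\widetilde{\vect{y}}^T\wrap Q^{(r+1)}.
\]
Positive definiteness and simplicity of the eigenvalues carry over for large $\nu$, so this is a stage.

On replacing $(r,p)$ by $(r+1,p+1)$, each of the four levels in the yield increases by one. The two terms $v^-$ of the old stage have levels at most $r$ in order $r+1$, so part (iv) of Lemma \ref{lem_wrap} applies to both. Together with part (iii), this gives
\[
 \liminf_{\nu\to\infty}\widetilde Y_{p+1}\ge Y_p+\pi>\frac{\pi}{2}\bigl(2(r+1)+1\bigr)-2\epsilon.
\]
Finally, $\widetilde Q^{(k+1)}\oplus0_{N-2k}\wrap Q^{(k)}\oplus0_{N-2k}$, so \eqref{eq_wrapladder} provides the required ladder. For large $\nu$, we have an $\epsilon$-scheme for $(N+2,p+1)$. Case (b) of Theorem \ref{thm_herm} is proved.

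\section{Proof of Corollaries \ref{cor_tall}, \ref{cor_mean}, and \ref{cor_analytic}}

\begin{proof}[Proof of Corollary \ref{cor_tall}]
The upper bound was shown in Section \ref{sec_upper}. For the lower bound, take the curves \eqref{eq_Aeta} in $\kk^{n\times m}$; they exist over both fields because $n<m$. If $\vect{u}_1,\ldots,\vect{u}_n$ are left singular vectors of $A_\eta(t)$, then the first $n$ left singular vectors of $A_\eta(t)^H$ are $\sigma_i^{-1}A_\eta(t)^H\vect{u}_i=E^H\vect{u}_i+O(\eta)$. Since $E^H$ is an isometry, the sums in \eqref{eq_var} for $A_\eta$ and $A_\eta^H$ differ by $o(1)$ on each fixed partition. Hence $\liminf_{\eta\to0}\ell_S(A_\eta^H)\ge\Var_S(G)$ as well.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_mean}]
Let $f(t)$ be the distance between the subspaces at $t$ and $t+h$. Then,
\[
 \mathbb{E}f(\xi)\le c\int_\RR f(t)\,\mathrm{d}t=c\int_0^h\sum_{j\in\mathbb{Z}}f(t+jh)\,\mathrm{d}t\le c\,h\,\ell_S(A+tB),
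\]
and Theorem \ref{thm_main} applies. For optimality, take a nearly extremal regular line, let $\xi$ be uniform on $[-K,K]$, and let $c=1/(2K)$. As $h\to0$, the ratio $\mathbb{E}f(\xi)/(ch)$ tends to the length traveled on $[-K,K]$. Now let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_analytic}]
By \eqref{eq_kappa}, the gap between selected and unselected singular values is at least $\gamma=1/(\sqrt2\kappa)$ along the curve, and $\gamma\le1$. Complementing $S$ if necessary, assume that $m\notin S$, so the selected singular values are at least $\gamma$.

Fix $t$, and let $\|X-A(t)\|_F\le\gamma/4$. Then $\mathcal{L}_S(X)$ is the upper left block of the Riesz projector of $\left[\begin{smallmatrix}0&X\\X^H&0\end{smallmatrix}\right]$ for the union of the discs of radius $\gamma/2$ around the points $\pm\sigma_i(A(t))$, $i\in S$. The contour has length at most $2\pi m\gamma$, and the resolvent has norm at most $4/\gamma$ on it. So the first and second derivatives of $\mathcal{L}_S$ are $O(m\kappa^2)$ on this ball.

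The Chebyshev coefficients of $A$ have norm at most $2\rho^{-j}$ \cite[Chapter 8]{Trefethen2013}. Hence $\|A'\|_F=O(1)$ on $[-1,1]$, and the Chebyshev truncation $A_d$ of degree $d$ satisfies $\|A-A_d\|_F+\|A'-A_d'\|_F=O(\rho^{-d/2})$ there. The constants depend only on $\rho$. For a suitable $d=O(\log(2m\kappa))$, the matrix $A_d(t)$ therefore lies in the above ball for all $t$, and the speeds of $\mathcal{L}_S\circ A$ and $\mathcal{L}_S\circ A_d$ differ by at most $1$. By Theorem \ref{thm_main}, the length of $\mathcal{L}_S\circ A$ is at most $2+\frac{\pi}{2}dm(m-1)$.
\end{proof}

\end{document}
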